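# COUNTING JACOBIAN ROWS: A SHORT PROOF OF BLOCK-IDENTIFIABILITY FOR DISC-INFOMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disc-InfoMax learns from paired observations without being told which latent variables each pair shares. Its main theorem asserts that asymptotically optimal encoders block-identify those variables, and its proof passes through measure transport, maximal entropy and dimensional collapse. We give a short, elementary proof of a corrected statement. Almost surely, each coordinate on which two representations agree gives a Jacobian row supported on the shared variables, and an invertible matrix has only as many such rows as there are shared variables. The same proof covers the annealed objective. The correction is unavoidable, because two explicit examples show that the theorem as printed is false. We prove mask recovery and local identification with no added condition on the supports. When the latent support has connected slices, we give a necessary and sufficient condition for global identification.

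## 1 INTRODUCTION

Multi-view causal representation learning recovers the variables common to two observations by making their representations agree (von Kügelgen et al., 2021; Yao et al., 2024). Anonymous (2026), henceforth *the source*, proposes Disc-InfoMax for the case where the common variables change from pair to pair and are unlabeled. Its Theorem 1 states that optimal encoders block-identify these variables as a bandwidth $\sigma$ tends to zero.

However, the route to this theorem is long. Four lemmas construct a uniformizing map, derive maximal entropy, rule out excess alignment through singular measures, recover the mask and isolate the content. A further argument inverts a block Jacobian, and the annealed objective (the source's Theorem 2) has a separate proof.

Most of this can be avoided. The encoders are diffeomorphisms by hypothesis, so linear algebra already rules out excess alignment. Optimality is needed for only one inequality: the encoder aligns at least as many coordinates, on average, as the true inverse does.

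Our contributions are the following:

- **A Short Proof:** We derive identifiability from that inequality using Fubini's theorem, a rank count and connectedness (Thm. 1). No entropy is computed, and no earlier identifiability result is invoked.
- **One Argument for Both Theorems:** Fatou's lemma gives the inequality for the bi-level and annealed objectives together.
- **Necessary Corrections:** We do not prove the printed statement verbatim, because it is false (Sec. 4). Exact inner minimization at positive bandwidth can discard every identifying encoder. Separately, an optimal encoder can be two-to-one on the shared block. Our additional hypotheses make explicit steps that the source's proof also relies on.

## 2 PROBLEM FORMULATION: PAIRED VIEWS WITH UNKNOWN OVERLAP

We use the source's model, with representation dimension equal to the latent dimension $n$. Binary masks are identified with subsets of $\{1,\dots,n\}$.

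**Latent Variables** The causal vector $\mathbf C$ takes values in a connected open set $\mathcal C\subseteq\mathbb R^n$. The noise vectors $\mathbf N^{(1)},\mathbf N^{(2)}$ take values in an open set $\mathcal N\subseteq\mathbb R^n$. Each has a density that is positive almost everywhere on its set. These three vectors and the mask pair $(\mathbf M^{(1)},\mathbf M^{(2)})$ are mutually independent. Put

$$\mathbf Z^{(i)}=\mathbf M^{(i)}\odot\mathbf C+(\mathbf 1-\mathbf M^{(i)})\odot\mathbf N^{(i)},\qquad \mathbf S=\mathbf M^{(1)}\cap\mathbf M^{(2)}\neq\emptyset. \tag{1}$$

A *pattern* is a value of the mask pair that has positive probability. For a given pattern, $S$ denotes its shared set, and $U$ denotes the open set of values that (1) produces in either view. Let $\mathcal Z$ be the union of the sets $U$ over all patterns.

**Observations and Encoders** We observe $\mathbf X^{(i)}=f(\mathbf Z^{(i)})$. The mixing $f$ and all encoders $g\in\mathcal G$ are diffeomorphisms onto their images. Thus $h=g\circ f$ is a diffeomorphism from $\mathcal Z$ onto an open set $\hat{\mathcal Z}\subseteq\mathbb R^n$. The residual of $g$ is

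$$\mathbf\Delta=h(\mathbf Z^{(1)})-h(\mathbf Z^{(2)}).$$

Limits of encoders are pointwise limits within $\mathcal G$. This includes limits in the source's compact parameter space.

**Block-Identifiability** Subscripts denote coordinate projections. An *$S$-slice* of a set $V\subseteq\mathbb R^n$ is a nonempty set of the form $\{z\in V:z_S=a\}$.

**Definition 1** *(Block-Identifiability).* An encoder *block-identifies* $\mathbf C_S$ for a pattern if there are a set $K$ with $|K|=|S|$ and a diffeomorphism $\psi:\mathcal C_S\to h(U)_K$ such that $h_K(z)=\psi(z_S)$ on $U$.

The source does not distinguish $U$ from $\mathcal Z$. When they coincide, the codomain is $\hat{\mathcal Z}_K$, as in its definition.

## 3 A COUNTING MECHANISM FOR IDENTIFIABILITY

Sec. 3.1 specifies what it means for an encoder to be optimal, and Sec. 3.2 states the theorem.

### 3.1 The Objective and Its Optima

**Definition 2** *(Proximity Mask; Anonymous, 2026).* For $\sigma>0$, the map $\mathbf\Phi^{(\sigma)}$ applies a continuous gate $\Phi^{(\sigma)}_j:\mathbb R\to[0,1]$ to each coordinate. Each gate equals $1$ at $\delta=0$, decreases strictly in $|\delta|$, and tends to $0$ at every $\delta\ne0$ as $\sigma\to0^+$.

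The objective is built from

$$\mathcal D_\sigma(g)=\mathbb E\|\mathbf\Phi^{(\sigma)}(\mathbf\Delta)\odot\mathbf\Delta\|_2^2,\qquad \mathcal E(g)=\inf_t\Big[-\sum_{i=1}^2H\big(t(g(\mathbf X^{(i)}))\big)\Big],\qquad R_\sigma(g)=\mathbb E\|\mathbf\Phi^{(\sigma)}(\mathbf\Delta)\|_1. \tag{2}$$

Here $H$ is differential entropy, and $t$ ranges over diffeomorphisms $\hat{\mathcal Z}\to(0,1)^n$ with $1/L\le|\det J_t|\le L$, for a fixed $L\ge1$. Hence $\mathcal E(g)\in[0,\infty]$. The source's regularizer is $-R_\sigma$. With $\mathcal L_\sigma=\mathcal D_\sigma+\mathcal E$, the bi-level problem is

$$\mathcal G^\circ_\sigma=\operatorname*{argmin}_{g\in\mathcal G}\mathcal L_\sigma(g),\qquad \mathcal G^*_\sigma=\operatorname*{argmax}_{g\in\mathcal G^\circ_\sigma}R_\sigma(g). \tag{3}$$

Let $\mathcal G^*_{0^+}$ be the set of accumulation points of $\mathcal G^*_\sigma$ as $\sigma\to0^+$. **The printed theorem says that every member of $\mathcal G^*_{0^+}$ block-identifies $\mathbf C_S$ for every pattern.**

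We also define (3) at $\sigma=0$, using

$$\mathcal L_0=\limsup_{\sigma\to0^+}\mathcal L_\sigma,\qquad R_0=\lim_{\sigma\to0^+}R_\sigma=\mathbb E\,|\{j:\Delta_j=0\}|. \tag{4}$$

**Assumption 1** *(Realizability).* The true inverse $g_0=f^{-1}$ belongs to $\mathcal G$, has a square-integrable residual, and satisfies $\mathcal E(g_0)=\min_{\mathcal G}\mathcal E<\infty$.

The source takes the first two conditions for granted in proving its Lemma 1. There it also asserts the stronger condition $\mathcal E(g_0)=0$, by appeal to transport theorems. Those theorems do not supply the Jacobian bound, and Sec. 4.3 shows that the third condition cannot be dropped. Without the Jacobian bound, minimality would be automatic, since $t\mapsto t\circ g_0\circ g^{-1}$ would show that $\mathcal E$ is constant on $\mathcal G$.

**Definition 3** *(Asymptotic Optimality).* An encoder $g^*\in\mathcal G$ is *asymptotically optimal* if any one of the following holds:

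- **(a) Limiting Problem:** $g^*\in\mathcal G^*_0$.
- **(b) Limit of Solutions:** $g^*\in\mathcal G^*_{0^+}$, and $g_0\in\mathcal G^\circ_\sigma$ for all small $\sigma$.
- **(c) Annealing:** for some fixed $\lambda>0$, $g^*$ is an accumulation point of minimizers of $\mathcal L_\sigma-\lambda R_\sigma$ as $\sigma\to0^+$.

Case (a) is the problem that the source's proof analyzes: its Lemma 2 optimizes the limiting regularizer, treating an encoder of maximal entropy as feasible. Case (b) is the printed formulation with a proviso, and case (c) is the setting of its Theorem 2.

In (b), we also allow $\mathcal G^\circ_\sigma$ to be the set of minimizers up to a tolerance $\varepsilon_\sigma$. By Assumption 1, the proviso is automatic once $\varepsilon_\sigma\ge\mathcal D_\sigma(g_0)$. For the Gaussian gate $e^{-\delta^2/(2\sigma^2)}$, the tolerance $n\sigma^2$ always suffices.

### 3.2 The Identifiability Theorem

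**Core Question** At zero bandwidth, the outer objective counts the coordinates on which two representations agree. *How large can this count be, and which encoders attain the maximum?*

**Theorem 1** *(Block-Identifiability of Disc-InfoMax, Corrected).* Under Assumption 1, let $g^*$ be asymptotically optimal and let $h=g^*\circ f$. For every pattern there is a set $K$ with $|K|=|S|$ such that:

1. **Mask Recovery:** Given the pattern, $\{j:\Delta_j=0\}=K$ almost surely. Hence $\mathbf\Phi^{(\sigma)}(\mathbf\Delta)$ converges almost surely to the indicator of $K$.
2. **Local Identification:** Near each point of $U$, $h_K(z)$ is a diffeomorphic function of $z_S$ alone.
3. **Global Identification:** Suppose the $S$-slices of $U$ are connected. Then $g^*$ block-identifies $\mathbf C_S$ if and only if the $K$-slices of $h(U)$ are connected.

*Proof Sketch.* Comparison with $g_0$ gives $R_0(g^*)\ge\mathbb E|\mathbf S|$. Almost surely, $\Delta_j=0$ forces row $j$ of $J_h$ to vanish outside $S$. At most $|S|$ rows can do so, and therefore exactly $|S|$ do. Connectedness of $\mathcal C$ makes them the same rows everywhere, and they form $K$. The complete proof is in App. A.

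**When the Slice Conditions Hold** Both conditions in part 3 hold if $U$ and $h(U)$ are convex. The condition on $U$ also holds for every $\mathcal C$ if the noise has full support or is resampled coordinate-wise from the marginals of $\mathbf C$ (App. B). The source uses connected slices tacitly when it passes from vanishing partial derivatives to functional independence. It does so for $h$ in its Lemma 4, and for $h^{-1}$ in the proof of its Theorem 1.

## 4 COUNTEREXAMPLES

**Common Setup** In each example, $f=g_0$ is the identity, the gate is $e^{-\delta^2/(2\sigma^2)}$, and $\mathcal G$ has two elements and is therefore compact. This is the source's practical gate, up to reparametrizing $\sigma$.

In Secs. 4.1 and 4.2, the vectors $\mathbf C,\mathbf N^{(1)},\mathbf N^{(2)}$ are uniform on $(0,1)^n$, so the causal graph is empty. An encoder $g$ with Jacobian determinant $1$ then has $\mathcal E(g)=0$, witnessed by $t=g^{-1}$. In particular, Assumption 1 holds. We write $W=N^{(1)}_n-N^{(2)}_n$, which has density $(1-|w|)_+$.

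### 4.1 Exact Inner Minimization Can Discard the True Inverse

Let $n=2$, let both masks equal $\{1\}$, and let $\mathcal G=\{g_0,g\}$ with

$$g(z)=(z_1+2z_2,\ z_1+3z_2).$$

Both encoders have determinant $1$ and convex range. Their residuals are $(0,W)$ and $(2W,3W)$. For $a>0$, the substitution $y=aw/\sigma$ gives

$$\mathbb E\big[a^2W^2e^{-a^2W^2/\sigma^2}\big]=\frac{\sigma^3}{a}\int y^2e^{-y^2}\Big(1-\frac{\sigma|y|}{a}\Big)_+dy\ \sim\ \frac{\sqrt\pi\,\sigma^3}{2a}\qquad(\sigma\to0^+).$$

Therefore $\mathcal L_\sigma(g)/\mathcal L_\sigma(g_0)\to\frac12+\frac13<1$. For all small $\sigma$, the only inner minimizer is $g$, so $\mathcal G^*_{0^+}=\{g\}$.

Neither coordinate of $g$ is a function of $z_1$ alone, even locally. The printed theorem fails, and the proviso in Def. 3(b) cannot be dropped.

### 4.2 An Optimal Encoder Can Be Two-to-One on the Shared Block

Let $n=3$, let both masks equal $\{1,2\}$, and let $\mathcal G=\{g_0,g\}$ with

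$$g(z)=\big(r\cos4\pi z_2,\ r\sin4\pi z_2,\ z_3+2z_2\big),\qquad r=\sqrt{(1+z_1)/(2\pi)}.$$

The Jacobian determinant is $4\pi r\,\frac{dr}{dz_1}=1$. If $g(z)=g(z')$, then $z_1=z_1'$, and $2(z_2-z_2')$ is an integer equal to $z_3'-z_3\in(-1,1)$. Hence $z=z'$, and $g$ is a diffeomorphism onto its image, a spiral ramp with two turns.

Both encoders have residual $(0,0,W)$ and $\mathcal E=0$, so every objective in Sec. 3.1 gives them the same value. Thus $g\in\mathcal G^*_{0^+}$, and $g$ satisfies all three cases of Def. 3.

The third coordinate of $g$ depends on $z_3$, so the only candidate block is $K=\{1,2\}$. But $g_K$ takes the same value at $z_2$ and $z_2+\frac12$ whenever $z_2<\frac12$. Hence $g$ does not block-identify $\mathbf C_S$, in whichever order the limit and the optimization are taken.

### 4.3 Realizability Is Not Automatic

Take the masks and the map $g$ of Sec. 4.1. Make the latents and noise uniform on $(0,\epsilon)^2$, where $L\epsilon^2<1$, and let $\mathcal G=\{g_0,\,g/\epsilon\}$.

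No admissible $t$ maps a set of area $\epsilon^2$ onto the unit square, so $\mathcal E(g_0)=\infty$. In contrast, $t=g^{-1}$ gives $\mathcal E(g/\epsilon)=0$. The non-identifying encoder $g/\epsilon$ is then the unique solution of the printed, limiting and annealed problems.

## 5 RELATED WORK

### 5.1 Identifiability from Paired Observations

The closest work is the source, which contains the only earlier proof of this theorem that we know of. We retain its idea that the limiting regularizer counts aligned coordinates and is bounded by $\mathbb E|\mathbf S|$. We replace the proof of that bound and the analysis of equality. The bi-level design follows the information-sharing regularizer of Yao et al. (2024), who have view labels. The passage from invariance to vanishing partial derivatives appears in von Kügelgen et al. (2021).

Locatello et al. (2020) treat unknown shared sets of known size, with independent factors. Comparing an optimum with the ground truth and then forcing equality in a support count is familiar from sparsity-based identifiability (Lachapelle et al., 2022; Xu et al., 2024). More recently, Gilligan-Lee et al. (2026) bound how partially preserved factors can be encoded under imperfect alignment, without characterizing the optima of an objective.

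### 5.2 From Local to Global Identification

Lachapelle et al. (2023) distinguish local from global disentanglement, give examples separating the two, and use connectedness to fix a Jacobian's block pattern. Brady et al. (2024) and Matthes et al. (2025) pass from local to global statements through connectedness conditions on slices. Our connectedness arguments and the example of Sec. 4.2 apply these ideas to the present setting. The fact that a function's derivative vanishes almost everywhere on its zero set is classical, and we prove the case we need.

## 6 CONCLUSION

A diffeomorphic encoder almost surely aligns at most $|\mathbf S|$ coordinates, and any encoder attaining this bound identifies the shared variables locally. The role of the Disc-InfoMax objective is to make the encoder attain the bound. Global identification is then a question about slices.

**Limitations** Thm. 1 is a corrected form of the printed theorem. Sec. 4 shows that the entropy condition in Assumption 1, the proviso in Def. 3(b) and the condition on $h(U)$ cannot be removed. We do not claim that the condition on $U$ is necessary; without it, we prove only parts 1 and 2. Like the source's theory, ours concerns global optima of population objectives with known latent dimension.

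## A PROOF OF BLOCK-IDENTIFIABILITY

Lem. 1 is the only place where the objective enters. Lem. 2 applies to an arbitrary encoder.

**Lemma 1** *(Optimal Encoders Align Enough Coordinates).* Under Assumption 1, every asymptotically optimal $g^*$ satisfies $R_0(g^*)\ge\mathbb E|\mathbf S|$.

*Proof.* The residual of $g_0$ vanishes on $\mathbf S$, so $R_\sigma(g_0)\ge\mathbb E|\mathbf S|$ for all $\sigma\ge0$. Dominated convergence gives $\mathcal D_\sigma(g_0)\to0$. Also, $\mathcal L_\sigma(g)\ge\mathcal E(g_0)$ for every $g$. Hence $g_0\in\mathcal G^\circ_0$, which settles case (a).

In the other cases, take solutions $g_k\to g^*$ at bandwidths $\sigma_k\to0^+$. Comparing with $g_0$ gives

$$R_{\sigma_k}(g_k)\ge R_{\sigma_k}(g_0)\ \text{ in (b)},\qquad R_{\sigma_k}(g_k)\ge R_{\sigma_k}(g_0)-\mathcal D_{\sigma_k}(g_0)/\lambda\ \text{ in (c)}.$$

At a sample where $\Delta_j(g^*)=\delta\ne0$, eventually $\Phi_j^{(\sigma_k)}(\Delta_j(g_k))\le\Phi_j^{(\sigma_k)}(\delta/2)$, and this bound tends to $0$. All gates are at most $1$, so the reverse Fatou lemma yields

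$$R_0(g^*)\ge\limsup_kR_{\sigma_k}(g_k)\ge\mathbb E|\mathbf S|.\qquad\square$$

**Lemma 2** *(Row Counting).* Let $g\in\mathcal G$ satisfy $R_0(g)\ge\mathbb E|\mathbf S|$, and let $h=g\circ f$. For each pattern there is a set $K$ with $|K|=|S|$ such that $\{j:\Delta_j=0\}=K$ almost surely, and $\partial_lh_j=0$ on $U$ for all $j\in K$ and $l\notin S$.

*Proof.* Condition on a pattern. The vector $\omega=(c,\nu^1,\nu^2)$ of causal and noise values has a density that is positive almost everywhere on $\Omega=\mathcal C\times\mathcal N\times\mathcal N$. The two masked latents $z^1,z^2$ are coordinate projections of $\omega$. Define

$$I(\omega)=\{j:h_j(z^1)=h_j(z^2)\},\qquad A(z)=\{j:\partial_lh_j(z)=0\text{ for all }l\notin S\}.$$

The rows of $J_h(z)$ indexed by $A(z)$ are linearly independent and supported on $S$. Hence

$$|A(z)|\le|S|\quad\text{for every }z. \tag{5}$$

**1. Aligned Coordinates Have Rows Supported on $S$:** Fix $j$, a view $i$, and $l\notin S$. The entry $z^i_l$ is a coordinate of $\omega$ that occurs nowhere else in $(z^1,z^2)$. So the derivative of $\Delta_j$ in this coordinate is $\pm\partial_lh_j(z^i)$.

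On any line in this coordinate direction, the zeros of $\Delta_j$ with nonzero derivative are isolated, and hence countable. By Fubini's theorem, the set $\{\Delta_j=0,\ \partial_lh_j(z^i)\ne0\}$ is null. Taking the union over $j,i,l$ gives

$$I(\omega)\subseteq A(z^1)\cap A(z^2)\quad\text{almost surely}. \tag{6}$$

By (5) and (6), $|I|\le|S|$ almost surely under every pattern. Averaged over patterns, $\mathbb E|I|=R_0(g)\ge\mathbb E|\mathbf S|$. Therefore $|I|=|S|$ almost surely under every pattern.

**2. The Rows Are the Same Everywhere:** For each $K$ of size $|S|$, let

$$\Omega_K=\{\omega\in\Omega:K\subseteq I(\omega)\cap A(z^1)\cap A(z^2)\}.$$

These finitely many sets are closed in $\Omega$, being zero sets of continuous functions. On $\Omega_K$, (5) forces $K=A(z^1)=A(z^2)$, so the sets are disjoint. By Step 1, the complement of their union is null. It is also open, so it is empty.

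The $\Omega_K$ thus form a finite closed partition of $\Omega$, and the label $K(\omega)$ is locally constant. It equals $A(z^1)$, so it does not depend on $\nu^2$. It equals $A(z^2)$, so it does not depend on $\nu^1$. It is therefore a locally constant function of $c$ on the connected set $\mathcal C$, and hence a constant $K$.

We conclude that $A(z)=K$ throughout $U$, and that $I=K$ almost surely. $\square$

*Proof of Theorem 1.* Lems. 1 and 2 give $K$ and part 1.

The rows of $J_h$ indexed by $K$ are independent and vanish outside $S$ on $U$, so the square matrix $\partial h_K/\partial z_S$ is invertible there. On a small box around any point of $U$, $h_K$ depends only on $z_S$. The inverse function theorem now gives part 2.

For part 3, suppose the $S$-slices of $U$ are connected. By part 2, $h_K$ is constant on each of them. Hence $h_K(z)=\psi(z_S)$ for a local diffeomorphism $\psi$ from $U_S=\mathcal C_S$ onto $h(U)_K$. In particular, each fiber $\psi^{-1}(y)$ is discrete.

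The $K$-slice of $h(U)$ over $y$ is homeomorphic, through $h$, to

$$V_y=\{z\in U:z_S\in\psi^{-1}(y)\}.$$

If $V_y$ is connected, its projection $\psi^{-1}(y)$ is connected and discrete, so it is a single point. Conversely, if $\psi^{-1}(y)$ is a single point, then $V_y$ is an $S$-slice and is connected. Thus all $K$-slices of $h(U)$ are connected exactly when $\psi$ is injective, that is, when $\psi$ is a diffeomorphism.

Finally, any block satisfying Def. 1 has zero residual and size $|S|$, so it equals $K$ by part 1. This proves part 3. $\square$

## B REMARK ON CONNECTED SLICES

Suppose $\mathcal N$ is a product of open intervals and contains $\mathcal C$. This covers full-support noise and coordinate-wise marginal resampling.

For a pattern $(M^1,M^2)$, the $S$-slice of $U$ over $a$ is the union of the convex sets

$$B^i(c)=\{z\in\mathcal N:z_{M^i}=c_{M^i}\},\qquad i\in\{1,2\},\quad c\in\mathcal C,\quad c_S=a.$$

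Every $B^1(c)$ meets every $B^2(c')$, at the point that equals $c$ on $M^1$ and $c'$ elsewhere. The slice is therefore connected.

If in addition $|S|=1$, then $\psi$ has nonvanishing derivative on the interval $\mathcal C_S$ and so is injective. In that case, global identification needs no hypothesis on $h(U)$.
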